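# The Price of Strong Effects in Exploratory Causal Inference: A Sharp Exponent for Independent Gaussian Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploratory Causal Inference searches the neurons of a sparse autoencoder for the effects of a randomized treatment. Mencattini, Cadei and Locatello (2025) showed that multiple testing mistakes leaked neurons for effects as either the sample size or the effect magnitude grows. We show that, if leakage may be nonlinear, no procedure based on the neurons avoids the second failure without missing true effects. We also find the sample size at which recovery becomes possible. Consider independent Gaussian effects of standardized sizes $\tau_k$, each measured by one neuron whose reliability $c_k$ is bounded away from zero. The other neurons leak arbitrarily, subject to a margin and a moment bound. As $\Phi\to\infty$, the worst-case sample size for recovering the principal neurons is

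$$
\exp\{(1+o(1))\Phi\},\qquad \Phi=\frac18\sum_k\tau_k^2\,\frac{\operatorname{artanh}\sqrt{1-c_k^2}}{\sqrt{1-c_k^2}},
$$

provided the logarithm of the number of neurons is subpolynomial in the sample size. The lower bound needs only one leaked neuron, whose response to a unit change in the outcomes tends to zero. The matching procedure is not computationally efficient, but it knows neither the reliabilities nor the sizes and number of the effects. For independent binary effects with noiseless principal neurons, the corresponding threshold is the reciprocal of the overlap between the arms.

## 1 Introduction

Experimenters prefer strong treatments. When the outcome is specified in advance, a larger effect is easier to detect and permits a smaller trial. An exploratory trial asks a different question: *which* things did the treatment change? Here a strong effect is also a nuisance, because it leaves traces in measurements of other things.

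Mencattini et al. (2025) formalized this question as Exploratory Causal Inference (ECI). They encode raw observations with a foundation model and a sparse autoencoder (SAE), and seek one principal neuron per affected concept. Their *paradox of ECI* has two parts. Marginal tests select every entangled neuron as the sample size grows (their Theorem 3.1), and also as the effect magnitude grows (their Theorem 3.2). Their remedy, Neural Effect Search (NES), stratifies recursively on the neurons already selected. Its guarantee concerns a fixed trial as $n\to\infty$ and relies on an additive decomposition of the leakage. This leaves open how well any method can handle growing effects, particularly since encoders are nonlinear.

> **Motivating Example: *a side effect next to a large response.*** A treatment greatly increases grooming in ants, and one neuron tracks grooming imperfectly. A second neuron shifts slightly between the arms. It may record a second behavior, or respond faintly to grooming. How many videos are needed to decide?

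In a Gaussian model, the worst-case answer is exponential in the squared size of the *first* effect. Our contributions are:

- A **lower bound for every procedure**. We construct a weak nonlinear leak of independent Gaussian effects that cannot be distinguished from an additional effect with $e^{(1-\varepsilon)\Phi}$ units (Theorem 3.1).
- A **matching upper bound**. For independent Gaussian effects, under a margin and a moment bound, a recursive search recovers the principal neurons once $\Phi\le(1-\varepsilon)\log n$. It allows unknown reliabilities and non-additive leakage (Theorem 4.1).
- A **sharp limit on the number of effects**. In this model, $n$ units resolve $(8+o(1))\log n/(\tau^2\psi(c))$ effects of size $\tau$ and reliability $c$, with $\psi$ defined in (2). We also give the threshold for independent binary effects measured without noise (Theorem 4.2).

## 2 Effect Discovery in Randomized Controlled Trials

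**Notation.** *We write $\mathbb P_t,\mathbb E_t$ for probability and expectation given $T=t$, and $\|\cdot\|_t$ for the $L^2(\mathbb P_t)$ norm. We fix a resolution $\gamma\in(0,1]$, a minimal reliability $c_*\in(0,1)$, a moment bound $M\ge2$ and a tolerance $\varepsilon\in(0,1)$. Positive constants $a,C$ depend only on these and may change between lines.*

**Effects and neurons.** We extend the Gaussian example with which Mencattini et al. illustrate their paradox.

**Definition 2.1 (Gaussian trial).** Let $T\sim\mathrm{Bernoulli}(1/2)$ and $Y\mid T=t\sim\mathcal N(t\tau,I_r)$. Among $m$ neurons there is a set $S^\star=\{j_1,\dots,j_r\}$ of $r$ *principal* neurons, and

$$
Z_{j_k}=\sqrt{c_k}\,Y_k+\sqrt{1-c_k}\,\xi_k,\qquad Z_j=F_j(Y,W)\quad(j\notin S^\star).\tag{1}
$$

Here $c_k\in[c_*,1]$, and $(T,Y)$, $\xi\sim\mathcal N(0,I_r)$ and the nuisance $W$ are mutually independent. The $F_j$ are measurable and satisfy $\mathbb E F_j(y,W)^2\le M^2(1+|y|^2)$ for all $y$.

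The *reliability* $c_k$ is the squared within-arm correlation between a concept and its principal neuron. A procedure sees $n$ independent copies of $(T,Z)$ and returns a set $\hat S$.

**Alignment.** Let $\theta_j=\mathbb E_1Z_j-\mathbb E_0Z_j$, so that $\theta_{j_k}=\sqrt{c_k}\tau_k$. For $j\notin S^\star$ and $K\subseteq[r]$, the leakage that remains when the effects in $K$ are held fixed is

$$
L_j(K)=\sup_y\big|\mathbb E_1[Z_j\mid do(Y_K=y)]-\mathbb E_0[Z_j\mid do(Y_K=y)]\big|.
$$

Thus $L_j(\varnothing)=|\theta_j|$ and $L_j([r])=0$.

**Assumption 2.1 (Margin).** Every $|\theta_{j_k}|\ge\gamma$. Moreover, $L_j(K)\le\max_{k\notin K}|\theta_{j_k}|-\gamma$ for all $j\notin S^\star$ and $K\subsetneq[r]$.

For linear leakage with coefficients $v_{kj}$, we have $L_j(K)=|\sum_{k\notin K}\tau_kv_{kj}|$. The assumption is then the principal margin of Mencattini et al., imposed at each round. A leak of a strong effect may still exceed a weak true effect.

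**The exponent.** Define

$$
\psi(c)=\frac{\operatorname{artanh}\sqrt{1-c^2}}{\sqrt{1-c^2}},\quad\psi(1)=1,\qquad \Phi=\frac18\sum_{k=1}^r\tau_k^2\,\psi(c_k).\tag{2}
$$

The function $\psi$ is continuous and decreasing, and $\psi(c)\sim\log(2/c)$ as $c\to0$.

## 3 The Limits of Exploratory Causal Inference

**Challenge: a leak that imitates the treatment.** When the effects are strong, $Y$ nearly determines $T$. A neuron that depends only on $Y$ can then behave almost like a neuron that responds separately to $T$. Exposing it requires information about its response *between* the two arms, where few units fall.

> **The magnitude paradox is unavoidable.** Fix $n$, allow nonlinear leakage, and let the effects in a Gaussian trial grow. There is a pair of trials on which every procedure either reports a leak or misses a noiselessly measured effect of fixed size.

**Theorem 3.1 (Collapse with effect magnitude for every procedure).** *Take any $r$, any $m>r$, and any $\tau\in\mathbb R^r$, $c\in[c_*,1]^r$ with all $\sqrt{c_k}|\tau_k|\ge3\gamma$ and $\Phi\ge C$. There are two Gaussian trials satisfying Assumption 2.1, which share these effects and their principal neurons $1,\dots,r$, such that:*

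- *in $P_{\rm new}$, neuron $r+1$ measures an additional effect of size $\gamma$ without noise;*
- *in $P_{\rm leak}$, there is no additional effect, and $\mathbb E[Z_{r+1}\mid Y=y]$ changes by at most $C\Phi^{-1/2}$ when $y$ moves a distance at most one;*
- *for every $n\le e^{(1-\varepsilon)\Phi}$, we have $\mathrm{TV}(P_{\rm new}^{\otimes n},P_{\rm leak}^{\otimes n})\le Ce^{-\varepsilon\Phi/8}$.*

*For such $n$, every procedure, even one that knows both candidate laws, satisfies*

$$
P_{\rm leak}(r+1\in\hat S)+P_{\rm new}(r+1\notin\hat S)\ge1-Ce^{-\varepsilon\Phi/8}.
$$

*Proof sketch.* Consider one effect and put $s=\sqrt{1-c^2}$. Each arm sees the leak through an operator whose eigenfunctions are Hermite functions centered on that arm. Observing the $\nu$-th mode takes about $e^{\nu\operatorname{artanh}s}$ units, and this mode extends a distance $\sqrt{2s\nu}$ from the center. It reaches the midpoint between the arms when $\nu=\tau^2/(8s)$, which costs $e^\Phi$ units. Below this order the two families of modes barely meet. We can therefore perturb a gentle ramp so that its low modes agree exactly with those of the constant $0$ in one arm and the constant $1$ in the other. Appendix A.2 gives the proof. ∎

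**Numerical illustration.** A natural guess is that $n$ need only exceed the reciprocal overlap of the arms. Measured by the Bhattacharyya coefficient, that reciprocal is $\exp(\sum c_k\tau_k^2/8)$ for the principal neurons and $\exp(\sum\tau_k^2/8)$ for the latent outcomes. With noisy neurons, both guesses have the wrong exponent.

| Common reliability $c$ | 1 | 0.8 | 0.5 | 0.2 |
|---|---|---|---|---|
| $\Phi$ divided by the latent overlap exponent, $\psi(c)$ | 1 | 1.16 | 1.52 | 2.34 |
| $\Phi$ divided by the observed overlap exponent, $\psi(c)/c$ | 1 | 1.44 | 3.04 | 11.7 |

Noise improves the visible overlap while making discovery harder. At reliability $1/2$, the required sample size is roughly the cube of what the observed overlap suggests.

## 4 A Search That Attains the Limit

We keep the recursion of NES and replace its test. In a Gaussian trial, an undiscovered principal neuron is independent of the selected principal neurons within each arm. We screen candidates for this property.

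Put $\delta=\varepsilon/8$. Fix a grid $1=\bar c_0>\bar c_1>\dots>\bar c_D=c_*$ with $\psi(\bar c_i)\le(1+\delta)\psi(\bar c_{i-1})$. Set

$$
B=\lceil\log^2n\rceil,\qquad\zeta=n^{-1/2+\varepsilon/8}.
$$

Let $\bar Z_j$ be $Z_j$ clipped to $[-B,B]$, and let $\hat\theta_j$ be the difference of its sample means between arms. Let $\mathcal A_S$ consist of the events $\{g>0\}$, where $g$ is a polynomial of degree at most $B$ in $D$ linear forms of $Z_S$. Define

$$
\mathrm{Dep}(j,S)=\max_{t\in\{0,1\}}\ \sup_{A\in\mathcal A_S,\ b\in\mathbb R}\left|\sqrt{\mathbb P_t(A,\,Z_j>b)}-\sqrt{\mathbb P_t(A)\,\mathbb P_t(Z_j>b)}\right|,
$$

and let $\widehat{\mathrm{Dep}}$ be its empirical version.

> **Algorithm 1: Screened Effect Search.** Start from $S=\varnothing$.
> 1. Let $R=\{j\notin S:\ |\hat\theta_j|\ge\gamma/2,\ \widehat{\mathrm{Dep}}(j,S)\le\zeta\}$.
> 2. If $R$ is empty, return $S$.
> 3. Otherwise add to $S$ an element of $R$ maximizing $|\hat\theta_j|$, and repeat.

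**Theorem 4.1 (Recovery above the threshold).** *As $n\to\infty$, Algorithm 1 returns $S^\star$ with probability tending to one, uniformly over Gaussian trials that satisfy Assumption 2.1, $\Phi\le(1-\varepsilon)\log n$ and $\log m\le n^{\varepsilon/8}$.*

*Proof sketch.* A neuron that passes the screen has the low modes of a constant in each arm. Above the threshold, either arm's low modes determine the neuron's average response near the midpoint. The two constants can then differ by at most $L_j(K)+o(1)$, and the margin forces the next selection to be principal. See Appendix A.3. ∎

Substituting $\Phi=r\tau^2\psi(c)/8$ in the two theorems gives the following.

**Corollary 4.1 (Number of resolvable effects).** *Fix $\tau$ and $c\ge c_*$ with $\sqrt c\,\tau\ge3\gamma$, and let*

$$
r_n=\frac{8\log n}{\tau^2\psi(c)}.
$$

*Consider Gaussian trials satisfying Assumption 2.1, with $m>r$ and $\log m=n^{o(1)}$. Suppose they have $r$ effects of size $\tau$ and reliability $c$, and possibly one further noiseless effect of size $\gamma$. If $r\le(1-\varepsilon)r_n$, uniformly consistent recovery is possible. If $r\ge(1+\varepsilon)r_n$, every procedure has worst-case error probability at least $1/2-o(1)$.*

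**Binary effects.** In a *binary trial*, the $Y_k\in\{0,1\}$ are independent within each arm, $\mathbb P_t(Y_k=1)\in[\gamma,1-\gamma]$, and $Z_{j_k}=Y_k$. The treatment and the other neurons are as in Definition 2.1. Define the overlap $\omega=\sum_y\min_t\mathbb P_t(Y=y)$.

**Theorem 4.2 (Threshold for noiseless binary effects).** *Let $\gamma\le1/5$.*

1. *Take $r\ge1$ such effects with all $|\theta_{j_k}|\ge3\gamma$, and $m>r$. There are two binary trials satisfying Assumption 2.1, one with these effects only and one with an additional effect of size $\gamma$, whose $n$-sample laws are within $n\gamma\omega/2$ in total variation.*
2. *Algorithm 1 is uniformly consistent over binary trials satisfying Assumption 2.1, $\log(1/\omega)\le(1-\varepsilon)\log n$ and $\log m\le n^{\varepsilon/8}$.*

**Discussion.** The two parts of the paradox behave differently. For a fixed Gaussian trial with a margin, more data eventually resolves any admissible leakage. For fixed $n$, no method is uniformly reliable as the effects grow. Nonlinearity is essential to our construction: a linear leak with $|\theta_j|\ge\gamma$ has within-arm covariance with $Z_{S^\star}$ of norm at least $\sqrt{c_*}\gamma/|\tau|$, which is only polynomially small. The lower bound does not contradict a pointwise consistency theorem. It gives the cost of extending one uniformly to nonlinear leakage.

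## 5 Related Works

**Discovery with neural dictionaries.** The problem, the principal neurons, the margin and the recursion come from Mencattini et al. (2025). Cadei et al. (2026) develop a related search for effect modifiers. They prove asymptotic recovery when each principal neuron screens its concept off from the other neurons. Carlson (2025) controls generalized familywise error for marginal hypotheses about concepts, under which a leaked neuron is a true discovery. We address the sample size needed to separate effects from leaks.

**Overlap and conditional independence.** Weak overlap slows treatment effect estimation (Khan and Tamer, 2010), and overlap becomes restrictive as informative coordinates accumulate (D'Amour et al., 2021). This familiar mechanism underlies Theorem 4.2. Shah and Peters (2020) show that unrestricted conditional independence testing is impossible, and Neykov et al. (2021) obtain minimax rates under smoothness. In those works the conditioning variable is observed. Ours is latent, and the threshold matches neither the latent nor the observed overlap.

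**Measurement error.** Fan and Truong (1993) establish logarithmic rates for regression with Gaussian errors in variables. Miao et al. (2018) identify causal effects using proxies. Sajadi (2026) tests latent conditional independence against a sensitivity envelope, given a certified noise bound. These works do not study growing separation between arms. To our knowledge the exponent (2) is new.

**Hermite methods.** Hermite perturbations appear in the lower bounds of Kim (2014) and Polyanskiy and Wu (2021). The latter analyze the same Gaussian conditional expectation operator, and we claim no novelty for its diagonalization in Lemma A.1. Batenkov et al. (2019) study the related question of how far entire functions can be extrapolated from noisy windowed samples. The new steps here are the simultaneous matching of both arms (Lemma A.2) and its converse (Lemma A.3).

## 6 Conclusion

We determined the exponent of the sample size needed to separate independent Gaussian effects from nonlinear leaks under a margin. Each effect contributes $\tau_k^2\psi(c_k)/8$, so one very strong effect and many moderate effects create the same difficulty.

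**The results have several limitations.** The upper bounds use within-arm independence of the effects and the stated form of the principal neurons. Algorithm 1 is a proof of attainability and is not designed to be practical. The lower bounds are worst-case statements about procedures that see only $(T,Z)$, so annotations or further treatment arms may help. The exact exponent for binary effects with noisy principal neurons remains open.

# Appendix

## A Proofs

### A.1 What one arm can see

**Hermite functions.** Let $h_0,h_1,\dots$ be the orthonormal Hermite basis of $L^2(\mathbb R)$, with $h_0(x)=\pi^{-1/4}e^{-x^2/2}$. We use $|h_\nu|\le1$ (Indritz, 1961) and $\int(1+x^2)^2h_\nu^2\le C(1+\nu)^2$, which follows from the three-term recurrence. We also use Mehler's formula and two standard consequences of the generating function (see Szegő, 1975). For $0<z<1$ and real $b,\lambda$,

$$
\sum_\nu z^\nu h_\nu(x)h_\nu(x')=\frac{1}{\sqrt{\pi(1-z^2)}}\exp\left(-\frac{(1+z^2)(x^2+x'^2)-4zxx'}{2(1-z^2)}\right),\tag{3}
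$$

$$
\left(\int h_0(x-b)h_\nu(x)\,dx\right)^2=e^{-b^2/2}\frac{(b^2/2)^\nu}{\nu!},\tag{4}
$$

$$
\int e^{\lambda x}h_\nu(x)^2dx=e^{\lambda^2/4}\sum_{i=0}^\nu\binom\nu i\frac{(\lambda^2/2)^i}{i!}\le e^{\lambda^2/4+|\lambda|\sqrt{2\nu}}.\tag{5}
$$

The last inequality uses $\binom\nu i\le\nu^i/i!$ and $\sum_i x^{2i}/(i!)^2\le e^{2|x|}$.

**Grouping.** For the grid of Section 4, put

$$
s_i=\sqrt{1-\bar c_i^{\,2}},\qquad\psi_i=\psi(\bar c_i),\qquad\beta_i=\operatorname{artanh}s_i=\psi_is_i.
$$

Suppose a collection of effects has all its reliabilities on the grid. Let $G_i$ be the group with reliability $\bar c_i$, and let $\Delta_i=|\tau_{G_i}|$. Project the group's outcomes and principal neurons onto $\tau_{G_i}/\Delta_i$, obtaining $U_i$ and $V_i$. In arm $t$ the pairs $(U_i,V_i)$ are independent, and

$$
U_i\sim\mathcal N(t\Delta_i,1),\qquad V_i=\sqrt{\bar c_i}\,U_i+\sqrt{1-\bar c_i}\,N_i,\tag{6}
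$$

with independent standard normal $N_i$. For an empty group, take $\Delta_i=0$ and an independent auxiliary pair with law (6).

The components orthogonal to these projections are independent of $(U,V)$ within each arm, and have the same law in both arms. Write $\bar\Phi=\sum_i\psi_i\Delta_i^2/8$. The dimension is now at most $D+1$, whatever the value of $r$.

For $\nu\in\mathbb N_0^D$ and $u\in\mathbb R^D$, define

$$
e_{t,\nu}(u)=\prod_{i=1}^Ds_i^{-1/4}h_{\nu_i}\!\left(\frac{u_i-t\Delta_i}{\sqrt{s_i}}\right),\qquad \beta\cdot\nu=\sum_{i=1}^D\beta_i\nu_i.
$$

For each $t$ these functions form an orthonormal basis for the Lebesgue inner product $\langle\cdot,\cdot\rangle$, and $|e_{t,\nu}|\le C$.

**Lemma A.1 (Spectrum of one arm).** *For measurable $\Omega\subseteq\mathbb R^D$,*

$$
\int_\Omega|e_{t,\nu}|\le C(1+\beta\cdot\nu)^{D/2}\left(\int_\Omega e_{t,\nu}^2\right)^{1/4}.\tag{7}
$$

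*For bounded measurable $F$ on $\mathbb R^D$, with $\kappa=\prod_{i=1}^D(2\pi(1+s_i))^{-1/2}$,*

$$
\big\|\mathbb E_t[F(U_{1:D})\mid V_{1:D}]\big\|_t^2=\kappa\sum_\nu e^{-\beta\cdot\nu}\langle F,e_{t,\nu}\rangle^2.\tag{8}
$$

*Proof.* Let $w=\prod_i(1+(u_i-t\Delta_i)^2/s_i)$. Two applications of Cauchy–Schwarz give

$$
\left(\int_\Omega|e_{t,\nu}|\right)^2\le\left(\int w^{-1}\right)\left(\int w^2e_{t,\nu}^2\right)^{1/2}\left(\int_\Omega e_{t,\nu}^2\right)^{1/2}.
$$

The moment bound on $h_\nu$ then gives (7).

The left side of (8) equals $\mathbb E_tF(U_{1:D})F(U'_{1:D})$, where $U'$ is a conditionally independent copy of $U$ given $V$. Each pair $(U_i,U_i')$ is bivariate normal with means $t\Delta_i$, unit variances and correlation $\bar c_i$. For $z=e^{-\beta_i}$ we have $(1-z^2)/(1+z^2)=s_i$ and $2z/(1+z^2)=\bar c_i$. By (3), the joint density is therefore $\kappa\sum_\nu e^{-\beta\cdot\nu}e_{t,\nu}(u)e_{t,\nu}(u')$. By (7), this series may be integrated term by term. ∎

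### A.2 Collapse with effect magnitude (Theorem 3.1)

**Step 1: A function that looks constant from both arms.** Define a linear score and a ramp on $\mathbb R^{D+1}$ by

$$
\ell(u)=\frac1{8\bar\Phi}\sum_{i=0}^D\psi_i\Delta_iu_i,\qquad\rho=\min\left\{1,\max\left\{0,\ \frac12+\frac{\ell-1/2}{\delta}\right\}\right\}.
$$

Then $\ell(t\Delta)=t$, and $\rho$ is $C\bar\Phi^{-1/2}$-Lipschitz.

**Lemma A.2 (Matching both arms).** *If $\bar\Phi\ge C$, there is a measurable $f:\mathbb R^{D+1}\to\mathbb R$ such that*

$$
\|f-\rho\|_\infty\le Ce^{-a\bar\Phi},\qquad\big\|\mathbb E_t[f(U)-t\mid V]\big\|_t^2\le Ce^{-(1-5\delta)\bar\Phi}\quad(t=0,1).
$$

*Proof.* The coordinate $U_0=V_0$ is observed exactly. Fix its value $u_0$, and take inner products over $u_{1:D}$. All bounds below are uniform in $u_0$. Put

$$
H_{t,\nu}=\tfrac12(u_0-t\Delta_0)^2+\beta\cdot\nu,\qquad\Lambda=(1-2\delta)^2\bar\Phi,\qquad I=\{(t,\nu):H_{t,\nu}\le\Lambda\}.
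$$

Then $|I|\le C\bar\Phi^D$. The two sets $\Omega_t=\{u_{1:D}:|\ell(u)-t|\le(1-\delta)/2\}$ are disjoint, and $\rho=t$ on $\Omega_t$.

*Localization.* For $(t,\nu)\in I$, Cauchy–Schwarz and $\psi_is_i=\beta_i$ give

$$
\Delta_0|u_0-t\Delta_0|+\sum_{i\ge1}\psi_i\Delta_i\sqrt{2s_i\nu_i}\le\sqrt{8\bar\Phi}\sqrt{2H_{t,\nu}}\le4(1-2\delta)\bar\Phi.
$$

Also $\sum_{i\ge1}\psi_i^2\Delta_i^2s_i/4\le2\beta_D\bar\Phi$. Applying (5) in each coordinate yields

$$
\int e^{8\lambda\bar\Phi(\ell-t)}e_{t,\nu}^2\le\exp\big(4(1-2\delta)\bar\Phi|\lambda|+2\beta_D\bar\Phi\lambda^2\big).
$$

Outside $\Omega_t$ we have $8\bar\Phi|\ell-t|>4(1-\delta)\bar\Phi$. Markov's inequality with $\lambda=\pm\delta/\beta_D$ gives

$$
\int_{\Omega_t^c}e_{t,\nu}^2\le2e^{-2\delta^2\bar\Phi/\beta_D}.\tag{9}
$$

*Correction.* Let $\mathbf G$ be the Gram matrix of $(e_{t,\nu})_{(t,\nu)\in I}$. Its two diagonal blocks are identities. For an entry in an off-diagonal block, split the integral over $\Omega_0^c$ and $\Omega_0\subseteq\Omega_1^c$. Cauchy–Schwarz and (9) bound the entry by $Ce^{-a\bar\Phi}$. Since $|I|$ is polynomial in $\bar\Phi$, we have $\|\mathbf G^{-1}\|\le2$ for large $\bar\Phi$.

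Let $b_{t,\nu}=\langle t-\rho,e_{t,\nu}\rangle$ for $(t,\nu)\in I$. By (7) and (9), $|b_{t,\nu}|\le Ce^{-a\bar\Phi}$. Define

$$
f=\rho+\sum_{(t,\nu)\in I}(\mathbf G^{-1}b)_{t,\nu}\,e_{t,\nu},
$$

with $f=\rho$ if $I$ is empty. Then $\|f-\rho\|_\infty\le Ce^{-a\bar\Phi}$, and

$$
\langle f-t,e_{t,\nu}\rangle=0\qquad\text{for all }(t,\nu)\in I.
$$

As $u_0$ varies, $I$ is piecewise constant and each $b_{t,\nu}$ is continuous. Hence $f$ is measurable.

*Remaining modes.* Apply (8) conditionally on $U_0$. Bound the remaining coefficients using $|f-t|\le2$ and (7). This gives

$$
\begin{aligned}
\big\|\mathbb E_t[f-t\mid V]\big\|_t^2
&\le C\int\sum_{\nu:H_{t,\nu}>\Lambda}e^{-H_{t,\nu}}(1+H_{t,\nu})^D\,du_0\\
&\le Ce^{-(1-\delta)\Lambda}\int\sum_\nu e^{-\delta H_{t,\nu}}(1+H_{t,\nu})^D\,du_0 .
\end{aligned}
$$

The last integral is a constant, and $(1-\delta)\Lambda\ge(1-5\delta)\bar\Phi$. ∎

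**Step 2: General reliabilities.** Round each $c_k$ up to the nearest grid value $c_k^+$. Then $(1-\delta)\Phi\le\bar\Phi\le\Phi$. We may realize the principal neurons as

$$
Z_k=\sqrt{c_k/c_k^+}\,Z_k^++\sqrt{1-c_k/c_k^+}\,\xi_k',
$$

where $Z_k^+$ has the form (1) with reliability $c_k^+$, and $\xi'$ is fresh standard normal noise.

Form $(U,V)$ from $(Y,Z^+)$ and take $f$ from Lemma A.2. Within each arm, $Z_{1:r}$ is a function of $V$ and of variables independent of $(U,V)$. Jensen's inequality therefore gives

$$
\big\|\mathbb E_t[f(U)-t\mid Z_{1:r}]\big\|_t^2\le Ce^{-(1-6\delta)\Phi}.\tag{10}
$$

**Step 3: The two trials.** In both trials set $Z_j=0$ for $j>r+1$. In $P_{\rm new}$, let $Z_{r+1}=Y_{r+1}\sim\mathcal N(t\gamma,1)$ in arm $t$, independently of the rest. Assumption 2.1 holds because every nonprincipal neuron is zero.

Let $p_t$ be the density of $\mathcal N(t\gamma,1)$ conditioned on $J=\{z:|z-\gamma/2|\le\Phi^{3/4}\}$. The two normalizing constants agree by symmetry, so $|\log(p_1/p_0)|\le\Phi^{3/4}$ on $J$. In $P_{\rm leak}$, draw $Z_{r+1}$ from

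$$
(1-f(U))\,p_0+f(U)\,p_1.\tag{11}
$$

We have $f\in[-\eta,1+\eta]$ with $\eta\le Ce^{-a\Phi}$. For large $\Phi$, $\eta e^{\Phi^{3/4}}\le1$, so (11) is nonnegative and hence a probability density. Including the sampling randomness and any auxiliary $U_i$ in $W$, this neuron has the form (1).

As $\Phi\to\infty$, the first two moments of $p_t$ tend to those of $\mathcal N(t\gamma,1)$. For large $\Phi$, the second moment of (11) is thus at most $4\le M^2$, and its mean ranges over an interval of length at most $2\gamma$. Hence $L_{r+1}(K)\le2\gamma$ for all $K$, and Assumption 2.1 holds.

The ramp $\rho$ does not depend on auxiliary coordinates, and the projections of $Y$ are orthonormal. A unit change in $y$ therefore changes the conditional mean by at most $C(\Phi^{-1/2}+\eta)\le C\Phi^{-1/2}$.

**Step 4: Indistinguishability.** Let $P'$ be $P_{\rm new}$ with the law of $Z_{r+1}$ in arm $t$ replaced by $p_t$. For $n\le e^\Phi$,

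$$
\mathrm{TV}(P_{\rm new}^{\otimes n},P'^{\otimes n})\le2ne^{-(\Phi^{3/4}-1)^2/2}\le Ce^{-\Phi}.
$$

The law of $(T,Z_{1:r})$ is the same under $P'$ and $P_{\rm leak}$. Given $T=t$ and $Z_{1:r}$, the densities of $Z_{r+1}$ under these two laws are, respectively,

$$
p_t\qquad\text{and}\qquad p_t+\mathbb E_t[f(U)-t\mid Z_{1:r}]\,(p_1-p_0).
$$

For large $\Phi$ we have $\int_J(p_1-p_0)^2/p_t\le2e^{\gamma^2}$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence and using (10),

$$
\mathrm{KL}(P_{\rm leak}^{\otimes n}\,\|\,P'^{\otimes n})\le Cne^{-(1-6\delta)\Phi}\le Ce^{-\varepsilon\Phi/4}
$$

whenever $n\le e^{(1-\varepsilon)\Phi}$. Pinsker's inequality and the triangle inequality give the total variation bound. Applying it to the event $\{r+1\in\hat S\}$ completes the proof. ∎

### A.3 Recovery above the threshold (Theorem 4.1)

All $o(1)$ terms are uniform over the stated class. Since $\psi\ge1$ and $|\tau_k|\ge\gamma$,

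$$
|\tau|^2\le8\log n,\qquad r\le r_{\max}:=\lceil8\gamma^{-2}\log n\rceil.
$$

Thus $\mathbb E_tZ_j^2\le C\log n$ for every $j$. As $|Z_j-\bar Z_j|\le Z_j^2/B$, clipping changes each arm mean by $o(1)$. In this subsection $U$ and $V$ have only the coordinates $1,\dots,D$.

**Step 1: Both arms reach the midpoint.**

**Lemma A.3 (Extrapolation to the midpoint).** *Let $q$ be the density of $\mathcal N(\Delta/2,\operatorname{diag}(s_1,\dots,s_D))$. If $\bar\Phi\le(1-\delta)\Lambda$, then for bounded measurable $F$ and $t=0,1$,*

$$
\left|\int qF\right|\le Ce^{\Lambda/2}\big\|\mathbb E_t[F(U)\mid V]\big\|_t+Ce^{-a\Lambda}\|F\|_\infty.
$$

*Proof.* Put $q_\nu=\langle q,e_{t,\nu}\rangle$. By (4), $q_\nu^2/\|q\|_{L^2}^2$ is the mass function of independent Poisson variables with means $\Delta_i^2/(8s_i)$. Also $\|q\|_{L^2}\le C$.

Fix $\lambda>0$ with $e^{\lambda\beta_D}(1-\delta)\le1-\delta/2$. Using $e^x-1\le xe^x$,

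$$
\sum_\nu q_\nu^2e^{\lambda\beta\cdot\nu}\le C\exp\big(\lambda e^{\lambda\beta_D}\bar\Phi\big)\le Ce^{\lambda(1-\delta/2)\Lambda}.
$$

Cauchy–Schwarz and (7) give

$$
\left(\sum_{\beta\cdot\nu>\Lambda}|q_\nu|\,\|e_{t,\nu}\|_{L^1}\right)^2\le Ce^{\lambda(1-\delta/2)\Lambda}\sum_{\beta\cdot\nu>\Lambda}e^{-\lambda\beta\cdot\nu}(1+\beta\cdot\nu)^D\le Ce^{-\lambda\delta\Lambda/4}.
$$

The expansion of $q$ therefore converges in $L^1$, and $\int qF=\sum_\nu q_\nu\langle F,e_{t,\nu}\rangle$. The terms with $\beta\cdot\nu>\Lambda$ contribute at most $Ce^{-a\Lambda}\|F\|_\infty$. By Cauchy–Schwarz and (8), the others contribute at most $\|q\|_{L^2}\kappa^{-1/2}e^{\Lambda/2}\|\mathbb E_t[F(U)\mid V]\|_t$. ∎

**Step 2: A neuron that passes the screen carries only undiscovered effects.**

**Lemma A.4 (Soundness of the screen).** *Let $S=\{j_k:k\in K\}$ and $j\notin S^\star$. If $\mathrm{Dep}(j,S)\le2\zeta$, then $|\theta_j|\le L_j(K)+o(1)$.*

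*Proof.* For $A\in\mathcal A_S$, factoring a difference of squares gives

$$
|\mathrm{Cov}_t(\mathbf 1\{Z_j>b\},\mathbf 1_A)|\le4\zeta\sqrt{\mathbb P_t(A)}.
$$

Integrating over $b\in[-B,B]$ yields

$$
|\mathrm{Cov}_t(\bar Z_j,\mathbf 1_A)|\le8B\zeta\sqrt{\mathbb P_t(A)}.\tag{12}
$$

Let $g$ be a polynomial of degree at most $B$ in $D$ linear forms of $Z_S$. Gaussian hypercontractivity states that $\mathbb E_tg^4\le9^B\|g\|_t^4$. Hence

$$
\sqrt{\mathbb P_t(|g|>x\|g\|_t)}\le\min\{1,\ x^{-1},\ 3^Bx^{-2}\},
$$

and the right side integrates to $2+B\log3$ over $x>0$. Write $g=\int_0^\infty(\mathbf 1\{g>x\}-\mathbf 1\{-g>x\})\,dx$ and apply (12) to each level set:

$$
|\mathrm{Cov}_t(\bar Z_j,g)|\le CB^2\zeta\|g\|_t.\tag{13}
$$

For $k\in K$, round $c_k$ down to the nearest value $c_k^-$ among $\bar c_1,\dots,\bar c_D$. For the analysis only, define

$$
Z_k^-=\sqrt{c_k^-/c_k}\,Z_{j_k}+\sqrt{1-c_k^-/c_k}\,\xi'_k
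$$

with fresh standard normal noise. Form $(U,V)$ from $(Y_K,Z^-)$. With $\Lambda=(1-\varepsilon/2)\log n$, we have $\bar\Phi\le(1+\delta)\Phi\le(1-\delta)\Lambda$.

Define

$$
f_t(u)=\mathbb E_t[\bar Z_j\mid U=u]-\mathbb E_t\bar Z_j,\qquad g_t=\mathbb E_t[f_t(U)\mid V].
$$

Then $|f_t|\le2B$. Since $Z_j$ and $V$ are independent given $(U,T)$, also $g_t=\mathbb E_t[\bar Z_j\mid V]-\mathbb E_t\bar Z_j$.

Let $g_t^B$ be the projection of $g_t$ onto polynomials in $V$ of degree at most $B$. Under (6), conditional expectation maps the normalized Hermite polynomial of multi-degree $\nu$ in the centered $U$ to $\prod_i\bar c_i^{\,\nu_i/2}$ times its counterpart in $V$. Consequently,

$$
\|g_t-g_t^B\|_t\le2B\,\bar c_1^{\,B/2}.
$$

Next, $\|g_t^B\|_t^2=\mathrm{Cov}_t(\bar Z_j,g_t^B)$. Average $g_t^B$ over the fresh and auxiliary noise. This preserves the covariance, does not increase the norm, and produces a polynomial to which (13) applies. Hence $\|g_t^B\|_t\le CB^2\zeta$.

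Since $e^{\Lambda/2}\zeta=n^{-\varepsilon/8}$ and $\bar c_1<1$, we obtain $e^{\Lambda/2}\|g_t\|_t=o(1)$. Lemma A.3 gives $\int qf_t=o(1)$ for both arms. Subtracting,

$$
\theta_j=\int q(u)\big(\mathbb E_1[\bar Z_j\mid U=u]-\mathbb E_0[\bar Z_j\mid U=u]\big)\,du+o(1).
$$

Removing the clipping changes this integral by at most

$$
\frac{2M^2}{B}\left(1+\int|u|^2q(u)\,du+r+|\tau|^2\right)=o(1).
$$

Given $U=u$, the vector $Y_K$ has the same law in both arms, and within each arm it is independent of $(Y_{K^c},W)$. The unclipped contrast is thus an average of the contrasts defining $L_j(K)$. Its absolute value is at most $L_j(K)$. ∎

**Step 3: Sampling error.** We claim that, with probability $1-o(1)$,

$$
|\hat\theta_j-\theta_j|\le\gamma/8,\qquad|\widehat{\mathrm{Dep}}(j,S)-\mathrm{Dep}(j,S)|\le\zeta\qquad\text{for all }j\text{ and }|S|\le r_{\max}.\tag{14}
$$

Condition on the assignments. Each arm has at least $n/3$ units with probability $1-o(1)$. By Hoeffding's inequality and the clipping bound, the first assertion fails with probability at most $4me^{-an/B^2}=o(1)$.

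For the second assertion we use two published results.

- *Relative deviations* (Boucheron et al., 2005, Theorem 5.1). Suppose a class of events induces at most $\Pi$ subsets of any $2N$ points. With probability at least $1-2\alpha$, the empirical law of $N$ independent observations satisfies $|\sqrt{\hat P(A)}-\sqrt{P(A)}|\le2\sqrt{\log(4\Pi/\alpha)/N}$ for every $A$ in the class.
- *Warren's bound* (in the form given by Goldberg and Jerrum, 1995). Any $N\ge p$ polynomials of degree at most $d$ in $p$ real variables have at most $(8edN/p)^p$ sign patterns.

For fixed $S$, membership of a point in an event of $\mathcal A_S$ is decided by the sign of a polynomial of degree at most $B+1$ in at most $Dr_{\max}+(B+1)^D$ parameters. There are at most $(m+1)^{r_{\max}+1}$ pairs $(j,S)$. Thresholding one neuron induces at most $2n+1$ subsets of $2n$ points.

The class of all events $A$, $\{Z_j>b\}$ and $A\cap\{Z_j>b\}$ therefore has $\log\Pi\le(\log n)^C(1+\log m)$. With $\alpha=1/n$, all their square-root probabilities are estimated to within $(\log n)^Cn^{-1/2+\varepsilon/16}=o(\zeta)$. The error in $\mathrm{Dep}$ is at most three times as large. This proves (14).

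**Step 4: Induction over rounds.** Assume (14), and take $n$ large enough that the remainder in Lemma A.4 is at most $\gamma/8$. Suppose the current set is $S=\{j_k:k\in K\}$, as it is initially with $K=\varnothing$.

An undiscovered principal neuron has $\mathrm{Dep}(j_k,S)=0$ and $|\hat\theta_{j_k}|\ge7\gamma/8$, so it belongs to $R$. A nonprincipal neuron in $R$ has $\mathrm{Dep}(j,S)\le2\zeta$, so Lemma A.4 gives

$$
|\hat\theta_j|\le L_j(K)+\gamma/4.
$$

If $K\ne[r]$, Assumption 2.1 bounds this by $\max_{k\notin K}|\theta_{j_k}|-3\gamma/4$. That is below the estimate for the strongest undiscovered principal neuron, so the algorithm adds a principal neuron.

If $K=[r]$, the bound is $\gamma/4<\gamma/2$. Then $R$ is empty and the algorithm returns $S^\star$. ∎

### A.4 Threshold for noiseless binary effects (Theorem 4.2)

**Step 1: Lower bound.** Let $f(y)=\mathbf 1\{\mathbb P_1(Y=y)>\mathbb P_0(Y=y)\}$. This is a linear threshold function, and $\mathbb P(f(Y)\ne T)=\omega/2$. Given $(T,Y)$, let $Z_{r+1}$ be Bernoulli with success probability

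$$
\tfrac12+\gamma(T-\tfrac12)\quad\text{in the first trial},\qquad\tfrac12+\gamma(f(Y)-\tfrac12)\quad\text{in the second}.
$$

Set any further neurons to zero. In the first trial $Z_{r+1}$ is an additional effect of size $\gamma$. In the second it is a leak with $L_{r+1}(K)\le\gamma$. Both trials satisfy Assumption 2.1. Their one-unit laws are at total variation distance $\gamma\omega/2$, and subadditivity over units proves the claim.

**Step 2: Upper bound.** The overlap is at most the Bhattacharyya coefficient, which factorizes over coordinates. Each factor is at most $\sqrt{1-\gamma^2}$. Thus $\omega\le(1-\gamma^2)^{r/2}$ and $r\le r_{\max}$. The clipping bound and Steps 3 and 4 of Appendix A.3 apply unchanged. It remains to prove the conclusion of Lemma A.4.

The log-likelihood ratio of $Y_K=Z_S$ between arms is affine and bounded in absolute value by $C\log n$. Cover its finitely many values by at most $CB^2\log n$ open intervals of length $B^{-2}$. The preimage of each interval belongs to $\mathcal A_S$, since it is defined by a quadratic in one linear form.

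The overlap of $Y_K$ is at least $\omega$. Hence one such preimage $A$ has $\min_t\mathbb P_t(A)\ge a\omega/(B^2\log n)$. Inequality (12) does not use Gaussianity. Since $\omega\ge n^{-(1-\varepsilon)}$, it gives

$$
\big|\mathbb E_t[\bar Z_j\mid A]-\mathbb E_t\bar Z_j\big|\le\frac{8B\zeta}{\sqrt{\mathbb P_t(A)}}=o(1).
$$

The two conditional laws of $Y_K$ given $A$ have density ratio in $[e^{-B^{-2}},e^{B^{-2}}]$. Replacing one by the other changes the mean of a function bounded by $B$ by $O(1/B)$. Removing the clipping changes any conditional mean given $(T,Y_K)$ by at most $M^2(1+r)/B=o(1)$.

Thus $\theta_j$ is within $o(1)$ of an average of the contrasts defining $L_j(K)$. Therefore $|\theta_j|\le L_j(K)+o(1)$, as required. ∎
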